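# The Price of Nonconvex Relaxation Costs in Resilient Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient constrained reinforcement learning (RL) chooses a policy and its constraint specifications together by charging a user-defined cost for relaxing constraints. Existing guarantees require a convex cost. We determine what other separable costs demand in running time, for tabular models with known dynamics in which some constraints may be non-negotiable. Our lower bounds assume the randomized Gap Exponential Time Hypothesis (Gap-ETH).

First, let the cost be a weighted average of a monotone Lipschitz price $\varphi$, and let $\omega(\delta)$ be the largest failure of midpoint convexity of $\varphi$ at scale $\delta$. On inputs of length $n$, error $O(\omega(t^{-1/2}))$ is attainable in time $n^{O(t)}$. For every nonconvex $\varphi$ this is optimal up to a factor $O(\log t)$, and up to a constant when $\omega$ follows a power law. Thus only convex prices allow every accuracy $\epsilon$ in polynomial time of fixed degree. For piecewise smooth prices, the optimal degree is bounded, $\Theta(1/\epsilon)$, or $\Theta(1/\epsilon^2)$.

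Second, consider fixed-charge costs, which model corrupted constraints. For fixed $\alpha\ge2$ and $\epsilon$ with $\alpha\epsilon$ below an absolute constant, approximating the cost within a factor $\alpha$ at constraint tolerance $\epsilon$ has optimal degree $\Theta(1/(\alpha\epsilon)^2)$.

## 1 INTRODUCTION

An agent in constrained RL must earn reward while keeping several expected utilities above given thresholds (Altman, 1999). The thresholds often come from different people and are written before anyone knows whether they are compatible. Ding, Huan, and Ribeiro (2024) proposed resilient constrained RL for this situation. The user states a cost for relaxing the thresholds, and the algorithm maximizes reward minus this cost.

The approach moves the burden of specification to the relaxation cost, so its reach depends on which costs can be optimized. The existing theory covers convex costs, under which each further unit of relaxation is at least as expensive as the last. Many costs are not convex. Penalties are capped, dissatisfaction saturates, and a requirement written in error should be discarded. A convex cost pushes hardest on the most violated constraint, even if that constraint is the mistaken one.

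We therefore ask whether convexity is necessary, and how much computation a given departure from it requires. For Lipschitz prices, one elementary quantity answers both questions.

**Contribution.** We prove three sets of results for known tabular models. The lower bounds assume randomized Gap-ETH.

- For every monotone Lipschitz price with modulus of nonconvexity $\omega$, solving $(|S||A|)^t$ convex programs gives error $6\,\omega(t^{-1/2})$ with no constraint violation. A randomized variant needs $|A|^{O(t/(1-\gamma))}$ convex programs, whatever the numbers of states and constraints (Theorem 1).
- For each such price that is nonconvex, this error is optimal up to a logarithmic factor, which disappears under a growth condition on $\omega$ (Theorem 2). The matching bound uses non-negotiable constraints. The dichotomy between convex and nonconvex prices holds without them.
- For fixed-charge costs, the optimal degree is $\Theta(1/(\alpha\epsilon)^2)$ for ratios $\alpha$ from $2$ up to a small multiple of $1/\epsilon$ (Theorems 3 and 4). A linear relaxation cost gives $\alpha=1/\epsilon$, and no polynomial running time of fixed degree gives $\alpha=o(1/\epsilon)$.

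**Related Work.** Resilient formulations were developed for control (Chamon et al., 2020), supervised learning (Hounie et al., 2023), and RL (Ding et al., 2024), all with convex costs. The RL problem is then a convex Markov decision process (MDP) in the sense of Zhang et al. (2020) and Zahavy et al. (2021). Recent last-iterate methods for constrained MDPs, such as that of Lu et al. (2026), also concern problems that are convex in the occupancy measure. Hardness is known for deterministic policies (Feinberg, 2000) and for stationary policies under constraints on subprocesses (Gan and Mandal, 2026). Here the feasible set stays convex and only the cost changes. Global measures of nonconvexity are classical tools for bounding duality gaps (Aubin and Ekeland, 1976). We know of no earlier result that determines the running time from the shape of the cost.

The closest work to Section 4 concerns proper agnostic learning of halfspaces with margin $\epsilon$. There, convex surrogates give ratio of order $1/\epsilon$ (Ben-David et al., 2012). For Euclidean margins, Diakonikolas et al. (2019) obtain ratio $\alpha$ in time exponential in $\tilde O(1/(\alpha\epsilon)^2)$, so the form of our trade-off first appears in their work. In that geometry the degree of the polynomial need not grow as $\epsilon\to0$. For $\ell_\infty$ margins, which resemble single-state MDPs, Diakonikolas et al. (2020) show that the optimal degree is $\Theta(1/\epsilon^2)$ for constant ratios in $(1,2)$. Our lower bound covers ratios up to order $1/\epsilon$.

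Several of our tools are borrowed. Enumerating empirical averages is Maurey's method (Pisier, 1981), used algorithmically by Barman (2015) among others. Diakonikolas et al. (2020) also gain a square root from random signs. Fingerprinting of labels is familiar in parameterized inapproximability (Karthik C. S. et al., 2019). Other sources are credited where they are used.

## 2 CONSTRAINED MDP

A constrained MDP has finite state and action spaces $S$ and $A$ with $|A|\ge2$, a transition kernel, a discount factor $\gamma\in[0,1)$, and an initial distribution $\rho$. It has a reward $r$ and utilities $u_1,\dots,u_m$, all mapping $S\times A$ to $[0,1]$, and nominal thresholds $b_i\in\mathbb R$. We set $g_i=u_i-b_i$ and use normalized values
$$V_f^\pi=(1-\gamma)\,\mathbb E\Big[\sum_{k\ge0}\gamma^k f(s_k,a_k)\;\Big|\;\pi,\ s_0\sim\rho\Big]=\langle f,q^\pi\rangle .$$
The occupancy measures $q^\pi$ are probability distributions on $S\times A$. They form a polytope given by the flow equations, and each point of it yields a stationary policy (Altman, 1999). All data are rational and listed explicitly, and $n$ denotes the input length.

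A set $I\subseteq[m]$ of constraints is negotiable, with weights $w_i>0$ that sum to one. The other constraints are non-negotiable and are assumed jointly feasible. The resilient problem is
$$V_h^\star=\max_{\pi,\,\xi}\ V_r^\pi-h(\xi)\quad\text{subject to}\quad V_{g_i}^\pi\ge\xi_i\ \ (i\in[m]),\qquad \xi_i=0\ \ (i\notin I),\tag{1}$$
where $h(\xi)=\sum_{i\in I}w_i\varphi(\xi_i)$. An *$\epsilon$-solution* is a pair $(\pi,\xi)$ with $\xi_i=0$ for $i\notin I$ such that
$$V_r^\pi-h(\xi)\ge V_h^\star-\epsilon\qquad\text{and}\qquad V_{g_i}^\pi\ge\xi_i-\epsilon\ \text{ for all } i.$$

**Assumption 1 (Price).** The function $\varphi:\mathbb R\to\mathbb R$ is fixed, non-increasing, and 1-Lipschitz. It can be evaluated to any precision in polynomial time.

In a 3SAT-5 formula, each clause has three distinct variables and each variable occurs in five clauses.

**Assumption 2 (Randomized Gap-ETH).** There are $\theta,c_0\in(0,1)$ such that no randomized $O(2^{c_0N})$-time algorithm distinguishes, with probability $2/3$, satisfiable 3SAT-5 formulas on $N$ variables from those in which every assignment violates at least a $\theta$ fraction of the clauses.

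The hypothesis is due to Dinur (2016) and Manurangsi and Raghavendra (2017). The 3SAT-5 form follows from the usual one by subsampling clauses and applying the linear-size reductions of Papadimitriou and Yannakakis (1991) and Feige (1998). We use it only for lower bounds, and we treat $\theta$ and $c_0$ as absolute constants.

The *optimal degree* of a task is the infimum of all $t$ for which a randomized $O(n^t)$-time algorithm performs it with probability $2/3$. Accuracy parameters are fixed, so the hidden constant may depend on them arbitrarily.

### 2.1 Examples with Nonconvex Costs

**Capped penalties.** A provider that refunds each user's shortfall up to a cap $\kappa>0$ pays $\varphi(\xi)=\min\{[-\xi]_+,\kappa\}$.

**Saturating preferences.** If a user leaves with probability $\varphi(\xi)=1/(1+e^{\xi})$, then $h$ is the expected fraction of users lost.

**Corrupted constraints.** Take one state and two actions, and let $x$ be the probability of the second action. Let $V_r=x$ and $\epsilon\le1/3$. One corrupted constraint has value $x-1$, and $L=\lfloor1/(3\epsilon)\rfloor$ correct constraints have value $-3\epsilon x$. The policy $x=0$ violates only the corrupted one.

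For any convex non-increasing $\varphi$, however steep, the objective $x-\varphi(x-1)-L\varphi(-3\epsilon x)$ has slope at least one on $[0,1/2]$. This holds because $x-1\le-3\epsilon x$ there and $3\epsilon L\le1$. Hence every optimal policy violates all $L$ correct constraints by more than $\epsilon$.

## 3 LIPSCHITZ RELAXATION COSTS

We define the modulus of nonconvexity in Section 3.1, give the algorithm in Section 3.2, and state the lower bound in Section 3.3. Assumption 1 holds throughout.

### 3.1 Modulus of Nonconvexity

**Definition 1 (Modulus of Nonconvexity).** Let
$$\Gamma(x,d)=\varphi(x)-\frac{\varphi(x-d)+\varphi(x+d)}2,\qquad \omega(\delta)=\sup_{x\in\mathbb R,\ 0\le d\le\delta}\Gamma(x,d).$$

Thus $\omega(\delta)$ is the most one can save per user by treating two equally placed users unequally, moving each by at most $\delta$. The next two lemmas are proved in Appendix A.1.

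**Lemma 1 (Growth).** The function $\omega$ is non-decreasing, $0\le\omega(\delta)\le\delta$, and $\omega(d)\le4(d/\delta)^2\omega(\delta)$ for $d\ge\delta>0$. The price $\varphi$ is convex if and only if $\omega(1)=0$.

**Lemma 2 (Convex Surrogate).** Let $\delta>0$, $\Lambda=4\omega(\delta)/\delta^2$, and $z\in\mathbb R$. On any compact interval, the convex envelope $\psi_z$ of $\varphi+\Lambda(\cdot-z)^2$ satisfies
$$\varphi(x)-2\omega(\delta)\ \le\ \psi_z(x)\ \le\ \varphi(x)+\Lambda(x-z)^2 .$$

We call $z$ an *anchor*. A convex cost can replace $\varphi$ once the anchors are within $\delta$ of the optimal relaxations in mean square.

### 3.2 Anchored Policy Search

Let $\mathcal K=\{(\sqrt{w_i}\,V_{u_i}^\pi)_{i\in I}:\pi\text{ a policy}\}$, a polytope in the Euclidean unit ball. Write $\mathcal P_{\mathcal K}$ for the projection onto it, and put $W=4\ln|A|/(1-\gamma)$.

> **Algorithm 1: Anchored policy search**
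>
> *Parameter:* an integer $t\ge1$. Set $\delta=t^{-1/2}$.
>
> 1. Generate anchors $z\in\mathbb R^I$ in one of two ways.
>    - *Enumeration.* For every list of $t$ state-action pairs, let $z_i$ be the average of $g_i$ over the list.
>    - *Annealing.* Repeat the following $\lceil3e^{88Wt}\rceil$ times. Set $p_0=0$. For $0\le k<\lceil\log_4t\rceil$, draw a standard Gaussian vector $\zeta_k$ and set $p_{k+1}=\mathcal P_{\mathcal K}(p_k+\sigma_k\zeta_k)$, where $\sigma_k=4^{-k}/(8\sqrt W)$. From the last point $p$, set $z_i=p(i)/\sqrt{w_i}-b_i$.
> 2. For each anchor, solve (1) with the convex cost $\sum_{i\in I}w_i\psi_{z_i}(\xi_i)$. Both $\xi_i$ and the envelope are taken on $[-b_i,1-b_i]$.
> 3. Return the solution with the largest value of $V_r^\pi-h(\xi)$.

**Theorem 1 (Attainable Accuracy).** The output of Algorithm 1 is feasible for (1) and satisfies
$$V_r^\pi-h(\xi)\ \ge\ V_h^\star-6\,\omega(t^{-1/2}).$$
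With enumeration this always holds, and $(|S||A|)^t$ convex programs are solved. With annealing it holds with probability at least $0.9$, and $|A|^{O(t/(1-\gamma))}$ convex programs are solved.

The proof is in Appendix A.2. It also shows that, for nonconvex $\varphi$, enumeration gives error $O(\omega(t^{-1/2}))$ in $n^{O(t)}$ bit operations. By the annealing bound, the overhead caused by nonconvexity is controlled by the horizon and the number of actions alone.

### 3.3 Lower Bound and Classification

We call $\omega$ *regular* if there is $\kappa\in(0,1)$ with $\omega(\kappa\delta)\le\omega(\delta)/2$ for all $\delta\in(0,1]$.

**Theorem 2 (Unattainable Accuracy).** Let Assumption 2 hold and let $\varphi$ be nonconvex. There is $c_\varphi>0$ such that, for every $t\ge1$, no randomized $O(n^t)$-time algorithm finds an $\epsilon$-solution with probability $2/3$ in any of these cases:

1. $\epsilon=c_\varphi\,\omega(t^{-1/2})/\log(2t)$;
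2. $\epsilon=c_\varphi\,\omega(t^{-1/2})$, if $\omega$ is regular;
3. $\epsilon=c_\varphi\,\omega(1/t)/\log(2t)$, even when every constraint is negotiable.

These statements hold for each fixed rational discount factor.

Theorem 2 applies to each price individually, and not only to a worst one; see Appendix A.3 for the proof. Combining it with Theorem 1 gives the following classification, proved in Appendix A.4.

**Corollary 1 (Classification of Prices).** Let Assumption 2 hold, and let $E_\varphi(\epsilon)$ be the optimal degree for finding an $\epsilon$-solution.

1. $E_\varphi(\epsilon)$ stays bounded as $\epsilon\to0$ if and only if $\varphi$ is convex. This also holds when every constraint is negotiable.
2. If $\omega(\delta)=\Theta(\delta^p)$ on $(0,1]$, then $E_\varphi(\epsilon)=\Theta(\epsilon^{-2/p})$ as $\epsilon\to0$.
3. If $\varphi$ consists of finitely many $C^2$ pieces with bounded second derivative, then exactly one row below applies. A concave kink is a point where the derivative jumps down.

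| Shape of $\varphi$ | $E_\varphi(\epsilon)$ | Example |
|---|---|---|
| convex | $O(1)$ | linear penalty |
| nonconvex, no concave kink | $\Theta(1/\epsilon)$ | saturating preference |
| has a concave kink | $\Theta(1/\epsilon^2)$ | capped penalty |

## 4 FIXED-CHARGE RELAXATION COSTS

An additive error in an average cost says little when a few constraints out of very many are corrupted. For that situation we use the discontinuous cost $h(\xi)=\sum_ic_i\mathbf 1[\xi_i<0]$, with charges $c_i>0$, and ask for a multiplicative guarantee. In this section $b_i\le1$, so no violation exceeds one. We write $c(D)=\sum_{i\in D}c_i$.

**Definition 2 ($(\alpha,\epsilon)$-Resilience).** The input includes a reward target $\vartheta$ and a budget $K>0$. It is promised that some policy $\pi^\circ$ has $V_r^{\pi^\circ}\ge\vartheta$ and $c(\{i:V_{g_i}^{\pi^\circ}<0\})\le K$. An $(\alpha,\epsilon)$-resilient algorithm returns a policy $\pi$ with
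$$V_r^\pi\ge\vartheta\qquad\text{and}\qquad c(\{i:V_{g_i}^\pi<-\epsilon\})\le\alpha K.\tag{2}$$

With unit charges, $K$ corrupted constraints then cause at most $\alpha K$ violations larger than $\epsilon$. Minimizing the linear cost $\sum_ic_i[-V_{g_i}^\pi]_+$ subject to $V_r^\pi\ge\vartheta$ gives a value of at most $K$, so this convex method is $(1/\epsilon,\epsilon)$-resilient.

### 4.1 Multiplier-Guided Search

Scale the charges so that $K=1$. For $\ell\ge1$, put
$$\beta=\frac{\alpha-1}2,\qquad\tau=\beta\epsilon,\qquad\delta_\ell=2^{\ell-3}\tau,\qquad t_\ell=\lceil3\ell/\delta_\ell^2\rceil .$$
For a set $D$ of discarded constraints, consider
$$\min_{\pi:\,V_r^\pi\ge\vartheta}\ \ \max_{\lambda}\ \Big\{-\sum_{i\notin D}c_i\lambda_iV_{g_i}^\pi\ :\ \lambda_i\in[0,1],\ \sum_{i\notin D}c_i\lambda_i\le\beta\Big\}.\tag{3}$$
In the occupancy measure this is a bilinear game between polytopes, so linear programming finds a saddle point $(\pi_D,\lambda_D)$. The large multipliers mark a small set of suspect constraints, and a guessed sample selects among them.

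> **Algorithm 2: Multiplier-guided search**
>
> A *move* consists of an index $\ell$ with $\delta_\ell<1/2$ and a list of $t_\ell$ state-action pairs. Let $z_i$ be the average of $-g_i$ over the list. The move adds to $D$ every $i\notin D$ with $\lambda_{D,i}>2^{-\ell}$ and $z_i>\delta_\ell$.
>
> Starting from $D=\emptyset$, try every sequence of moves that uses at most $1053/\tau^2$ pairs in total. Return any policy $\pi_D$ that satisfies (2).

**Theorem 3 (Attainable Resilience).** For all rational $\alpha>1$ and $\epsilon>0$, Algorithm 2 is $(\alpha,\epsilon)$-resilient. It solves at most $2(2|S||A|)^{1053/\tau^2}$ linear programs.

The exponent depends on neither the number of constraints nor the charges; see Appendix B.1 for the proof.

### 4.2 Matching Lower Bound

**Theorem 4 (Unattainable Resilience).** Let Assumption 2 hold. There are absolute constants $c_1,c_2>0$ with the following property. For every fixed $\alpha\ge1$ and $\epsilon>0$ with $\alpha\epsilon\le c_1$, no randomized algorithm running in time $O(n^{c_2/(\alpha\epsilon)^2})$ is $(\alpha,\epsilon)$-resilient with probability $2/3$. This holds even with one state, zero reward, and unit charges.

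The proof is in Appendix B.2. Its main difficulty is to obtain an arbitrarily large ratio $\alpha$ from the constant gap $\theta$ without losing in the exponent. Theorems 3 and 4 immediately give the following.

**Corollary 2 (Optimal Degree).** Let Assumption 2 hold and let $\alpha\ge2$. The optimal degree of $(\alpha,\epsilon)$-resilience is $\Theta(1/(\alpha\epsilon)^2)$ if $\alpha\epsilon\le c_1$, and $O(1)$ otherwise. In particular, ratio $\alpha=o(1/\epsilon)$ cannot be achieved in time $f(\epsilon)\,n^{O(1)}$ for any function $f$.

## 5 CONCLUDING REMARKS

Under Gap-ETH, convexity is exactly the condition on a monotone Lipschitz price that allows arbitrary accuracy in polynomial time of fixed degree. Other such prices can still be optimized, at a degree governed by their modulus of nonconvexity. For corrupted constraints, the linear cost is optimal up to a constant factor among algorithms of fixed degree.

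Our algorithms assume a known model and have large constants, and we have not tested them numerically. Two gaps remain. We do not know whether the logarithm in Theorem 2 is needed for irregular moduli. We also do not know the exact degree when every constraint is negotiable.

---

# Supplementary Materials

## A Proofs in Section 3

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Monotonicity and $0\le\omega(\delta)\le\delta$ follow from the definition and the Lipschitz property. The identity
$$\Gamma(x,2d)=\Gamma(x-d,d)+2\Gamma(x,d)+\Gamma(x+d,d)$$
gives $\omega(2\delta)\le4\omega(\delta)$. For $d\ge\delta$, choose $k\ge0$ with $d\le2^k\delta<2d$. Then $\omega(d)\le4^k\omega(\delta)\le4(d/\delta)^2\omega(\delta)$. In particular, $\omega(1)=0$ if and only if $\omega\equiv0$. The latter is midpoint convexity, which is equivalent to convexity for a continuous function. ∎

*Lemma 2.* Let $F=\varphi+\Lambda(\cdot-z)^2$. The upper bound is $\psi_z\le F$. By Lemma 1,
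$$F(x)-\tfrac12\big(F(x-d)+F(x+d)\big)=\Gamma(x,d)-\Lambda d^2\le\omega(\delta)\qquad\text{for all }x\text{ and }d\ge0 .$$
We pass from midpoints to chords, a step due to Ng and Nikodem (1993). Fix $x_1<x_2$, and let $G$ be $F$ minus its chord over $[x_1,x_2]$. Suppose $G$ attains its maximum $G^\star$ at $x$, and by symmetry suppose $x$ is at least as close to $x_1$ as to $x_2$. Then
$$G^\star\le\tfrac12\big(G(x_1)+G(2x-x_1)\big)+\omega(\delta)\le\tfrac12G^\star+\omega(\delta),$$
so $G^\star\le2\omega(\delta)$. On an interval, the convex envelope at a point is the infimum of the chords over that point. Hence $\psi_z\ge F-2\omega(\delta)\ge\varphi-2\omega(\delta)$. ∎

### A.2 Proof of Theorem 1

**Lemma 3 (Gaussian Width).** A standard Gaussian vector $\zeta$ satisfies $\mathbb E\max_{v\in\mathcal K}\langle\zeta,v\rangle\le\sqrt W$.

*Proof.* Put $f=\sum_{i\in I}\zeta_i\sqrt{w_i}\,u_i$, so that the maximum equals $\max_\pi V_f^\pi$. Each $f(s,a)$ is a centered Gaussian variable of variance at most one. Exchanging sums gives
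$$V_f^\pi=(1-\gamma)^2\sum_{H\ge1}\gamma^{H-1}\,\mathbb E^\pi\Big[\sum_{k<H}f(s_k,a_k)\Big].$$
As in Ng and Jordan (2000), generate the initial state and the transitions from random seeds drawn in advance, independently of $\zeta$. Given the seeds, each of the $|A|^H$ action sequences determines a trajectory. Under any policy, the inner sum is at most the largest sum along these trajectories.

Each such sum is a centered Gaussian variable of variance at most $H^2$, so their maximum has mean at most $H\sqrt{2H\ln|A|}$. The weights $(1-\gamma)^2H\gamma^{H-1}$ form a probability distribution on $H$ with mean $(1+\gamma)/(1-\gamma)$. By Jensen's inequality,
$$\mathbb E\max_\pi V_f^\pi\le\sqrt{2\ln|A|\,(1+\gamma)/(1-\gamma)}\le\sqrt W .\qquad∎$$

Let $(\pi^\star,\xi^\star)$ solve (1). Since $\varphi$ is non-increasing, we may take $\xi_i^\star=V_{g_i}^{\pi^\star}$ for $i\in I$. Call an anchor *good* if $\sum_{i\in I}w_i(z_i-\xi_i^\star)^2\le\delta^2$. For a good anchor, Lemma 2 shows that the solution $(\pi,\xi)$ from Step 2 satisfies
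$$\begin{aligned}V_r^\pi-h(\xi)&\ge V_r^\pi-\textstyle\sum_iw_i\psi_{z_i}(\xi_i)-2\omega(\delta)\\&\ge V_r^{\pi^\star}-\textstyle\sum_iw_i\psi_{z_i}(\xi_i^\star)-2\omega(\delta)\\&\ge V_h^\star-\Lambda\delta^2-2\omega(\delta)\ =\ V_h^\star-6\omega(\delta).\end{aligned}$$
It remains to produce a good anchor.

*Enumeration.* Draw $t$ pairs independently from $q^{\pi^\star}$. Each $z_i$ has mean $\xi_i^\star$ and variance at most $1/t=\delta^2$. Hence some list gives a good anchor.

*Annealing.* Let $v^\star\in\mathcal K$ correspond to $\pi^\star$, so that $\|p_0-v^\star\|\le1$. Suppose $\|p_k-v^\star\|\le2^{-k}$, and let
$$\mathcal E=\{y:\|\mathcal P_{\mathcal K}(y)-v^\star\|\le2^{-k-1}\}.$$
For $p=\mathcal P_{\mathcal K}(v^\star+\sigma_k\zeta)$, the optimality condition of the projection gives
$$\|p-v^\star\|^2\le\sigma_k\langle\zeta,p-v^\star\rangle\le\sigma_k\Big(\max_{v\in\mathcal K}\langle\zeta,v\rangle-\langle\zeta,v^\star\rangle\Big).$$
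This is the basic inequality of constrained least squares; see Chatterjee (2014). By Lemma 3, the right side has mean at most $4^{-k}/8$. Markov's inequality then gives $P(\mathcal E)\ge1/2$ for $P=\mathcal N(v^\star,\sigma_k^2\mathrm{Id})$.

The algorithm samples from $Q=\mathcal N(p_k,\sigma_k^2\mathrm{Id})$. By Cauchy–Schwarz,
$$\tfrac14\le P(\mathcal E)^2\le Q(\mathcal E)\,\mathbb E_Q\big[(dP/dQ)^2\big]=Q(\mathcal E)\,e^{\|p_k-v^\star\|^2/\sigma_k^2}\le Q(\mathcal E)\,e^{64W4^k}.$$
Multiply these bounds over the stages and use $4^{\lceil\log_4t\rceil}<4t$ and $W>2$. One repetition gives a good anchor with probability at least $(4t)^{-1}e^{-256Wt/3}\ge e^{-88Wt}$. All repetitions fail with probability at most $e^{-3}<0.1$. ∎

*Bit complexity.* Fix $t$ and a nonconvex $\varphi$, so that $\omega(\delta)$ is a positive constant. The functions whose envelopes are taken are $(1+2\Lambda)$-Lipschitz on intervals of length one. Lower convex hulls of rounded values on a fixed fine grid therefore approximate the envelopes within $\omega(\delta)$. Step 2 becomes a linear program, and Step 3 needs $h$ only to precision $\omega(\delta)$. These changes affect only the constant $6$.

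### A.3 Proof of Theorem 2

Put $\eta=\theta/3$, and let $B$ be the least odd integer greater than $30t/c_0$.

**Lemma 4 (Hardness at One Scale).** Let $0<\delta\le1/(4\sqrt B)$, and suppose that $G=\omega(\delta)-\omega((1-\eta)\delta)$ is positive. Under Assumption 2, no randomized $O(n^t)$-time algorithm finds an $\epsilon$-solution with probability $2/3$ for $\epsilon=\eta G/64$. If $\delta\le1/(2B)$, this holds even when every constraint is negotiable.

*Proof.* Fix rationals $x_0$ and $d\in(0,\delta]$ with $\Gamma(x_0,d)\ge\omega(\delta)-\epsilon$. Take a 3SAT-5 formula with $N\ge3B$ variables, and write truth values as $\pm1$.

*Groups and colors.* Split the $5N/3$ clauses into $B$ groups of at most $k=\lceil5N/(3B)\rceil$ clauses. Note that $kB\le2N$. Each variable shares a group with fewer than $15k$ others. We can therefore color the variables greedily with $15k$ colors so that no group contains two variables of one color. Let $c(j)$ be the color of variable $j$, and let $s(j)$ be a group in which it occurs. The map $j\mapsto s(j)$ is injective on each color class, so each class has at most $B$ variables.

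*The MDP.* The states are the $B$ groups. They are absorbing, $\rho$ is uniform, and $r=0$. An action consists of:

- one of the seven satisfying local assignments for each clause in the current group;
- sign vectors $\sigma\in\{\pm1\}^B$ and $F\in\{\pm1\}^{15k}$.

Let $x_j(s,a)$ be one fifth of the sum of the values that $a$ gives to variable $j$ in the clauses of group $s$. Let $y_j(s,a)=F_{c(j)}\sigma_{s(j)}/2$. For a policy $\pi$, put
$$X_j=B\,V_{x_j}^\pi\in[-1,1],\qquad Y_j=V_{y_j}^\pi .$$

There are $2N$ negotiable constraints of equal weight, namely $g=x_0\pm y_j$. For each color class $C$ and each $e\in\{\pm1\}^C$ there is a non-negotiable constraint
$$g=\frac1{2B}\sum_{j\in C}e_j\,(y_j-dBx_j).\tag{4}$$
In each state, at most one $x_j$ with $j\in C$ is nonzero, so $|g|\le1/2$ in (4). Thus every constraint has the form $u-b$ with $u\in[0,1]$. There are at most $2^{B+18k}$ actions, and so $n\le2^{30N/B}\,\mathrm{poly}(N)$.

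*A satisfying assignment gives a low cost.* Let $\chi$ satisfy the formula. Choose the local assignments according to $\chi$, so that $X_j=\chi_j$. Let $\chi_{c,s}=\chi_j$ if $(c,s)=(c(j),s(j))$ for some $j$, and $\chi_{c,s}=1$ otherwise.

Draw $\sigma$ uniformly, and let $\kappa_B\ge2d$ be the constant of Lemma 6. With probability $2d/\kappa_B$, set $F_c=\operatorname{sign}\sum_s\chi_{c,s}\sigma_s$ for every $c$. Otherwise draw $F$ uniformly and independently. Lemma 6 gives $Y_j=d\chi_j$. All constraints (4) then have value zero, and
$$-V_h^\star\le\varphi(x_0)-\Gamma(x_0,d)\le\varphi(x_0)-\omega(\delta)+\epsilon.\tag{5}$$

*An $\epsilon$-solution is nearly integral.* Suppose the formula is satisfiable, and let $(\pi,\xi)$ be an $\epsilon$-solution. The worst choice of signs in (4) gives $\sum_{j\in C}|Y_j-dX_j|\le2B\epsilon$. Summing over the colors,
$$\frac1N\sum_j|Y_j-dX_j|\le\frac{30kB\epsilon}N\le60\epsilon .$$
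Let $f$ be the fraction of variables with $|X_j|\le1-\eta$. Since $\varphi$ is non-increasing and 1-Lipschitz,
$$h(\xi)\ \ge\ \varphi(x_0)-\frac1N\sum_j\Gamma(x_0,d|X_j|)-61\epsilon\ \ge\ \varphi(x_0)-\omega(\delta)+fG-61\epsilon .$$
By (5), we also have $h(\xi)\le\varphi(x_0)-\omega(\delta)+2\epsilon$. Hence $f\le63\epsilon/G<\eta$, and so $\sum_j(1-|X_j|)<2\eta N$.

*Rounding.* Set $\hat\chi_j=\operatorname{sign}X_j$, breaking ties arbitrarily. Over the five clauses containing $j$, the probabilities that the local assignment disagrees with $\hat\chi_j$ sum to $\frac52(1-|X_j|)$. If $\hat\chi$ violates a clause, then the local assignment of that clause always disagrees with $\hat\chi$ somewhere. Thus $\hat\chi$ violates fewer than $5\eta N=\theta\cdot5N/3$ clauses.

Now run the supposed algorithm for its allotted time, round its output, and accept if fewer than a $\theta$ fraction of the clauses are violated. This accepts satisfiable formulas with probability $2/3$ and never accepts formulas of the other kind. It takes time $2^{30tN/B}\mathrm{poly}(N)=O(2^{c_0N})$, contradicting Assumption 2.

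If $\delta\le1/(2B)$, define $y_j=dBx_j$ instead and omit (4). Then $|y_j|\le1/2$ and $Y_j=dX_j$ for every policy, and the same argument applies. ∎

To prove the theorem, let $\delta_0=1/(4\sqrt B)$ in cases 1 and 2, and $\delta_0=1/(2B)$ in case 3. Suppose that $L$ satisfies
$$\omega((1-\eta)^L\delta_0)\le\omega(\delta_0)/2 .$$
By telescoping, some $\delta=(1-\eta)^i\delta_0$ with $0\le i<L$ has $G\ge\omega(\delta_0)/(2L)$.

Lemma 1 gives $\omega(\delta_0)\ge\omega(1)\delta_0^2/4>0$ and $\omega(\delta)\le\delta$, so $L=O_\varphi(\log2t)$ always suffices. If $\omega$ is regular, $L=O_\varphi(1)$ suffices. Finally $B=\Theta(t)$, so Lemma 1 gives $\omega(\delta_0)=\Omega(\omega(t^{-1/2}))$ in cases 1 and 2, and $\omega(\delta_0)=\Omega(\omega(1/t))$ in case 3. Lemma 4 completes the proof. ∎

### A.4 Proof of Corollary 1

If $\varphi$ is convex, interpolation on a grid of mesh $O(\epsilon)$ reduces (1) to one linear program of size $\mathrm{poly}(n,1/\epsilon)$. Otherwise, case 3 of Theorem 2 shows that the degree is unbounded. This proves part 1.

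If $\omega(\delta)=\Theta(\delta^p)$, then $p\ge1$ by Lemma 1, and $\omega$ is regular. Theorem 1 and case 2 of Theorem 2 place the best error at degree $\Theta(t)$ at $\Theta(t^{-p/2})$. This proves part 2.

For part 3, at a concave kink $x$ the quantity $\Gamma(x,d)$ equals a positive multiple of $d$ plus $O(d^2)$. Hence $\omega(\delta)=\Theta(\delta)$. Without such a kink, $\varphi(x)+Cx^2$ is convex for some $C$, so $\omega(\delta)\le C\delta^2$. If $\varphi$ is nonconvex, Lemma 1 gives the matching bound $\omega(\delta)\ge\omega(1)\delta^2/4$. Now apply part 2. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 3

Let $v_i=-V_{g_i}^{\pi^\circ}\le1$ and $I^\circ=\{i:v_i>0\}$, so that $c(I^\circ)\le1$.

**Lemma 5 (Progress).** If the value of (3) exceeds $\tau$, then some move, with some index $\ell$, adds a set $\Delta$ satisfying
$$c(\Delta\cap I^\circ)\ge3^{-\ell}/4\qquad\text{and}\qquad c(\Delta\setminus I^\circ)\le\beta\,3^{-\ell}/4 .$$

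*Proof.* Write $\lambda=\lambda_D$. The saddle-point property gives $\sum_{i\notin D}c_i\lambda_iv_i>\tau$. Call $i\notin D$ *heavy* if $\lambda_iv_i>\tau/2$. The other indices contribute at most $c(I^\circ)\tau/2$, so the heavy ones contribute more than $\tau/2$.

Let $J_\ell$ be the set of heavy indices with $2^{\ell-2}\tau<v_i\le2^{\ell-1}\tau$. These sets, for $\ell\ge1$, partition the heavy indices. Therefore
$$\sum_{\ell\ge1}2^\ell c(J_\ell)>1=\tfrac12\sum_{\ell\ge1}(2/3)^\ell,$$
and some $\ell$ has $c(J_\ell)>3^{-\ell}/2$. Each $i\in J_\ell$ has $v_i>2\delta_\ell$ and $\lambda_i>2^{-\ell}$. In particular, $\delta_\ell<1/2$.

The suspect set $C=\{i\notin D:\lambda_i>2^{-\ell}\}$ has $c(C)\le2^\ell\beta$. Put $\tilde c_i=c_i$ on $I^\circ$ and $\tilde c_i=c_i/\beta$ elsewhere. Then $\tilde c(C)\le2^{\ell+1}$.

Draw $t_\ell$ pairs independently from $q^{\pi^\circ}$, and call $i\in C$ *misjudged* if $|z_i-v_i|>\delta_\ell$. By Hoeffding's inequality, this has probability at most $2e^{-6\ell}$. Hence, for some list, the misjudged indices have $\tilde c$-weight at most $2^{\ell+2}e^{-6\ell}\le3^{-\ell}/4$.

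For this list, every index of $J_\ell$ that is not misjudged enters $\Delta$, and every index of $\Delta\setminus I^\circ$ is misjudged. Both bounds follow. ∎

Apply Lemma 5 repeatedly, starting from $D=\emptyset$, while the value of (3) exceeds $\tau$. The added sets are disjoint and $c(I^\circ)\le1$, so the indices used satisfy $\sum3^{-\ell}\le4$. Each move enlarges $D$, so the process ends. At that point $c(D)\le1+\beta$.

For the final $D$, the constraints outside $D$ that $\pi_D$ violates by more than $\epsilon$ have total charge at most $\beta$. Otherwise a multiplier supported on them, with $\sum c_i\lambda_i=\beta$, would give a value above $\beta\epsilon=\tau$. Thus $\pi_D$ satisfies (2), since $1+2\beta=\alpha$.

We next count the pairs used. Since $\delta_\ell<1/2$, we have $3\ell/\delta_\ell^2>12$, and so $t_\ell\le208\,\ell\,4^{-\ell}/\tau^2$. As $\ell(3/4)^\ell\le81/64$ for all integers $\ell\ge1$,
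$$\sum t_\ell\le\frac{208}{\tau^2}\cdot\frac{81}{64}\sum3^{-\ell}\le\frac{1053}{\tau^2}.$$
Algorithm 2 therefore tries this sequence.

The admissible numbers $t_\ell$ are distinct, because $3\ell/\delta_\ell^2$ exceeds $12$ and at least halves with each increase of $\ell$. A sequence of moves is thus determined by its concatenated list and its cut points. Hence at most $(2|S||A|)^T$ sequences use exactly $T$ pairs. Summing over $T$ gives the stated count. ∎

### B.2 Proof of Theorem 4

Put $\eta=1/\lceil14/\theta\rceil$ and $c_1=\eta^28^{-1/\eta}/52$. Let $B$ be the largest odd integer not exceeding $(c_1/(\alpha\epsilon))^2$. Set
$$L=\lfloor4\alpha/\eta\rfloor+1\le5\alpha/\eta,\qquad R=8^{1/\eta}L .$$
These are constants. With $\kappa_B\ge1/\sqrt{3B}$ from Lemma 6, they satisfy
$$6\epsilon R/\kappa_B\le\eta\qquad\text{and}\qquad2\epsilon\le\eta.\tag{6}$$

**Blocks.** Split the $N$ variables of a 3SAT-5 formula into $B$ blocks of sizes $N_j\le k=\lceil N/B\rceil$. Put $\nu_j=N_j/N$. A *label* $x\in\Sigma=\{0,1\}^k$ encodes an assignment to a block.

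The *scope* of a clause is the triple $e\in[B]^3$ of blocks containing its three variables. Let $p_e$ be the fraction of clauses with scope $e$. Every variable occurs five times, so a uniform coordinate of $e\sim p$ has law $\nu$. Let $C_e\subseteq\Sigma^3$ consist of the triples that satisfy all clauses with scope $e$, where the $o$-th literal is read from the $o$-th label.

**Fingerprints.** Let $M=k+2$, and draw independent uniformly random functions $H_1,\dots,H_M:\Sigma\to[R]$. For a family $T=(T_e)_{e\in[B]^3}$ of subsets of $[R]^3$, define
$$\operatorname{val}(T)=\max_{v\in[R]^B}\sum_ep_e\,\mathbf 1[(v_{e_1},v_{e_2},v_{e_3})\in T_e].$$
There are constantly many such families, and each value is a maximum of constantly many terms.

**The MDP.** There is one state, and $r=0=\vartheta$. An action is a tuple $(e,x,\sigma,F)$ with
$$e\in[B]^3,\qquad x\in C_e,\qquad\sigma\in\{\pm1\}^{B\times R},\qquad F\in\{\pm1\}^M .$$
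If there is no action, the formula is unsatisfiable and we reject. Set $K=MN$. For each $l\in[M]$, include the following constraints.

(a) For each $j\in[B]$ and $v\in[R]$, include $N_j$ copies of $g=-F_l\sigma_{j,v}/2$.

(b) For each family $(U_j)_{j\in[B]}$ of subsets of $[R]$, include more than $\alpha K$ copies of
$$g=\frac1{4R}\Big(\sum_j\nu_j\sum_{v\notin U_j}F_l\sigma_{j,v}-\frac{\kappa_B}3\sum_{o=1}^3\mathbf 1[H_l(x_o)\notin U_{e_o}]\Big).$$

(c) For each family $T$, include more than $\alpha K$ copies of
$$g=\tfrac12\big(\operatorname{val}(T)-\mathbf 1[(H_l(x_1),H_l(x_2),H_l(x_3))\in T_e]\big).$$

In (b) and (c), $\lceil\alpha\rceil K+1$ copies suffice. All these functions lie in $[-1/2,1/2]$, so they have the form $u-1/2$. There are $O(2^{4k})$ actions and $\mathrm{poly}(N)$ constraints. Hence $n\le2^{4N/B}\mathrm{poly}(N)$.

**Satisfiable formulas.** Let $\chi_1,\dots,\chi_B$ be the labels of a satisfying assignment. Draw $e\sim p$ and set $x_o=\chi_{e_o}$. Draw $\sigma$ uniformly and set $F_l=\operatorname{sign}\sum_j\sigma_{j,H_l(\chi_j)}$. By Lemma 6 and independence,
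$$\mathbb E[F_l\sigma_{j,v}]=\kappa_B\,\mathbf 1[v=H_l(\chi_j)].$$
Exactly $MN=K$ constraints of type (a) are violated. Those of type (b) have value zero. Those of type (c) hold, because $(H_l(\chi_j))_j$ is a candidate in the definition of $\operatorname{val}(T)$. The promise of Definition 2 is therefore met.

**Formulas far from satisfiable.** Suppose every assignment violates at least a $\theta$ fraction of the clauses. Suppose also that the event of Lemma 7 holds. Assume, for a contradiction, that some policy violates at most $\alpha K$ constraints by more than $\epsilon$. All constraints of types (b) and (c) then have value at least $-\epsilon$.

Let $\mu$ be the law of $(e_o,x_o)$ under this policy, with $o$ uniform in $\{1,2,3\}$. Put
$$U_{l,j}=\{v:\mathbb E[F_l\sigma_{j,v}]>2\epsilon\}.$$

*Step 1: few fingerprints carry most of the mass.* Counting the violated constraints of type (a) gives $\sum_j\nu_j\frac1M\sum_l|U_{l,j}|\le\alpha$. Call block $j$ *light* if $\frac1M\sum_l|U_{l,j}|\le\alpha/\eta$. The other blocks have $\nu$-mass at most $\eta$.

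Apply (b) to the family $(U_{l,j})_j$. Its first sum has expectation at most $2\epsilon R$. With (6), this gives
$$\mu\{(j,x):H_l(x)\notin U_{l,j}\}\le6\epsilon R/\kappa_B\le\eta\qquad\text{for every }l.\tag{7}$$

*Step 2: few labels carry most of the mass.* For a light block $j$, let $\mathcal X_j$ be the set of labels $x$ with $H_l(x)\in U_{l,j}$ for at least $M/2$ values of $l$. Averaging (7) over $l$ gives
$$\mu\{(j,x):j\text{ light},\ x\notin\mathcal X_j\}\le2\eta.\tag{8}$$
If $\mathcal X_j$ had a subset $\mathcal X$ of size $L$, Lemma 7 would give
$$\tfrac34ML\le\sum_l|H_l(\mathcal X)|\le\sum_l|U_{l,j}|+\tfrac12ML\le\frac{M\alpha}\eta+\tfrac12ML .$$
This contradicts $L>4\alpha/\eta$. Hence $|\mathcal X_j|<L$.

*Step 3: one fingerprint identifies most labels.* For a light block $j$, list $\mathcal X_j$ as $x^1,x^2,\dots$ in non-increasing order of $\mu(j,\cdot)$. Let $\operatorname{dec}_{l,j}(v)$ be the first listed label that $H_l$ maps to $v$, or an arbitrary label if there is none. Let $n_i$ be the number of $l$ with $\operatorname{dec}_{l,j}(H_l(x^i))\ne x^i$. For every prefix, Lemma 7 gives
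$$\sum_{i\le i'}n_i=Mi'-\sum_l\big|H_l(\{x^1,\dots,x^{i'}\})\big|\le\eta Mi' .$$
The weights $\mu(j,x^i)$ are non-increasing, so summation by parts yields $\sum_i\mu(j,x^i)\,n_i\le\eta M\sum_i\mu(j,x^i)$. Sum over the light blocks and use (8). For some $l$,
$$\mu\{(j,x):j\text{ light},\ \operatorname{dec}_{l,j}(H_l(x))\ne x\}\le3\eta.\tag{9}$$

*Step 4: a constraint of type (c) fails.* Fix this $l$. If $e$ contains a block that is not light, let $T_e=[R]^3$. Otherwise let $T_e$ consist of the triples whose decodings lie in $C_e$.

By (9) and a union bound over the three positions, the indicator in (c) has mean at least $1-9\eta$. On the other hand, every $v\in[R]^B$ decodes to an assignment of the light blocks, which we extend arbitrarily to the other blocks. This assignment satisfies at most a $1-\theta$ fraction of the clauses. Scopes containing a block that is not light have $p$-mass at most $3\eta$. Thus $\operatorname{val}(T)\le1-\theta+3\eta$.

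Constraint (c) and (6) now give $1-9\eta\le1-\theta+4\eta$, that is, $\theta\le13\eta$. This contradicts $\eta\le\theta/14$.

**Conclusion.** Run the supposed algorithm for its allotted time, and accept if its output satisfies (2). Satisfiable formulas are accepted with probability at least $2/3$. Formulas of the other kind are accepted with probability at most $1/15$.

Constructing the instance, running an $O(n^t)$-time algorithm, and checking its output take time $n^{C(t+1)}$ for an absolute constant $C$. Assumption 2 therefore forces $4C(t+1)\ge c_0B$. Since $B\ge\frac13(c_1/(\alpha\epsilon))^2$, this gives $t=\Omega(1/(\alpha\epsilon)^2)$ whenever $\alpha\epsilon$ is below a sufficiently small absolute constant. Taking that constant as the threshold $c_1$ in the statement proves the theorem. ∎

## C Some Useful Lemmas

Both lemmas are standard, and we include their proofs. The second is the probabilistic construction of lossless expanders; see Capalbo et al. (2002).

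**Lemma 6 (Majority).** Let $B$ be odd, let $\chi\in\{\pm1\}^B$, and let $\sigma$ be uniform on $\{\pm1\}^B$. Then $\mathbb E[\sigma_s\operatorname{sign}\langle\chi,\sigma\rangle]=\kappa_B\chi_s$ for every $s$, where $\kappa_B$ is rational and $1/\sqrt{3B}\le\kappa_B\le1$.

*Proof.* Let $Z=\langle\chi,\sigma\rangle$. By symmetry, the $B$ numbers $\mathbb E[\chi_s\sigma_s\operatorname{sign}Z]$ are equal, and they sum to $\mathbb E|Z|$. So $\kappa_B=\mathbb E|Z|/B$. Since $\mathbb EZ^2=B$ and $\mathbb EZ^4\le3B^2$, Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{B/3}.\qquad∎$$

**Lemma 7 (Expansion).** Use the parameters of Appendix B.2. With probability at least $14/15$, every $\mathcal X\subseteq\Sigma$ with $|\mathcal X|\le L$ satisfies $\sum_l|H_l(\mathcal X)|\ge(1-\eta)M|\mathcal X|$.

*Proof.* Fix $\mathcal X$ of size $i\le L$, and reveal its $Mi$ fingerprints one at a time. Each repeats an earlier value of the same function with conditional probability at most $L/R=8^{-1/\eta}$. More than $\eta Mi$ repeats therefore occur with probability at most $2^{Mi}8^{-Mi}=4^{-Mi}$. There are at most $2^{ki}$ sets of size $i$, and $M=k+2$. The total failure probability is at most $\sum_{i\ge1}16^{-i}=1/15$. ∎
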